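\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\re}{\operatorname{Re}}
\title{Universality of chiral random matrices\\ beyond the microscopic limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study chiral ensembles of size $N$ with any Dyson index $\beta>0$ and any confining polynomial potential whose spectral density $\rho$ is positive at the origin. We prove that the joint law of the lowest $k$ unfolded eigenvalues is within total variation distance $Ck\log N/N$ of that of the Bessel process, for all $k\le N$. If $\beta=2$, or if the potential is regular with any number of cuts, the bound is $Ck/N$, so that the lowest $o(N)$ eigenvalues are jointly universal. For every $\beta$, Gaussian ensembles show that the order $k/N$ cannot be improved. Without unfolding, and if $\rho''(0)\ne0$, universality in total variation holds exactly for $k=o(N^{2/3})$.
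\end{abstract}

\section{Introduction}

The massless Dirac operator of a Euclidean gauge theory has eigenvalues in pairs $\pm z$. When chiral symmetry is broken, those nearest to zero are spaced at the inverse volume \cite{BC}. Shuryak and Verbaarschot \cite{SV} proposed to describe them by the singular values of a random $N\times(N+|\nu|)$ matrix, where $\nu$ is the topological charge. The squares $\lambda_i=z_i^2$ then have the law
\begin{equation}\label{model}
\frac1Z\prod_{i<j}(\lambda_j-\lambda_i)^\beta\prod_{i=1}^N\lambda_i^\alpha e^{-\beta NV(\lambda_i)/2}\,d\lambda_i,
\qquad 0<\lambda_1<\dots<\lambda_N .
\end{equation}
The symmetries, the flavors and the charge determine $\beta$ and $\alpha$, but leave the potential $V$ free. Akemann, Damgaard, Magnea and Nishigaki \cite{ADMN} showed that this freedom disappears in the microscopic limit. For $\beta=2$, integer $\alpha$ and polynomial $V$ with spectral density $\rho(0)>0$, the correlations of the variables $2N\rho(0)z_i$ tend to those of the Bessel kernel.

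Their theorem has been extended in several ways. Riemann--Hilbert analysis gives error terms at $\beta=2$ \cite{KV,Van} and treats Laguerre-type weights at $\beta=1,4$ \cite{DGKV}. For all $\beta>0$ the limit was constructed by Ram\'\i rez and Rider \cite{RR} in the Gaussian case $V(\lambda)=\lambda$. Rider and Waters \cite{RW} proved that it is universal for $\beta\ge1$ and polynomials with $V(z^2)$ uniformly convex, in the sense of finite-dimensional distributions. Finite-size corrections at the hard edge are known in the Gaussian case with integer $\alpha$ \cite{FT} and for Laguerre-type weights at $\beta=2$ \cite{LMZ}; see also \cite{FRS}. Rates for eigenvalue counts in intervals were obtained for the classical ensembles at $\beta=2$ in \cite{CT}.

A microscopic limit concerns a fixed number of eigenvalues. Here we ask how many eigenvalues are universal at the same time. We measure the error in total variation, so that every event determined by the lowest $k$ eigenvalues is tested, and we let $k$ grow with $N$. For all $\beta>0$, $\alpha>-1$ and confining polynomials with $\rho(0)>0$, we show that the error after unfolding is $O(k\log N/N)$. There may be several cuts and critical points away from the origin. The error is $O(k/N)$ for regular potentials, and at $\beta=2$ for all of these polynomials, which includes the chiral setting of \cite{ADMN}. Already for fixed $k$ this removes the convexity and the condition $\beta\ge1$ from the eigenvalue theorem of \cite{RW} and adds a rate.

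In section 2 we state and prove this theorem and deduce the convergence of correlation functions. In section 3 we find the exact range of universality for the linear scaling used in \cite{ADMN} when $\rho''(0)\neq0$, and show that the order $k/N$ is attained. Section 4 discusses what remains open.

\section{Chiral ensembles}

Fix $\beta>0$, $\alpha>-1$ and a nonconstant real polynomial $V$ with positive leading coefficient. We recall some standard facts \cite{ST,DKM}. Let $\mu$ be the probability measure on $[0,\infty)$ minimizing $\int V d\mu-\iint\log|s-t|\,d\mu\,d\mu$, and put
\[
g(w)=\int\log|w-t|\,d\mu(t),\qquad m(w)=\int\frac{d\mu(t)}{w-t},\qquad D(w,t)=\frac{wV'(w)-tV'(t)}{w-t}.
\]
There is a constant $\ell$ with $g-V/2\le\ell$ on $[0,\infty)$ and equality on the compact support of $\mu$. Moreover
\begin{equation}\label{curve}
w\Big(m-\frac{V'}2\Big)^2=-Q(w),\qquad Q(w)=\int D(w,t)\,d\mu(t)-\frac{wV'(w)^2}4,\qquad
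d\mu=\frac1\pi\sqrt{\frac{Q_+(t)}t}\,dt .
\end{equation}
In particular $g$ is H\"older continuous of order $1/2$. The density of the eigenvalues $\pm z_i$ is $\rho(z)=\pi^{-1}Q_+(z^2)^{1/2}$. We call $V$ \emph{regular} if $g-V/2<\ell$ off the support and all zeros of $Q$ on the support are simple. The \emph{unfolded eigenvalues} are
\[
x_i=N\mu[0,\lambda_i]=2N\int_0^{z_i}\rho(z)\,dz .
\]

For $V(\lambda)=\lambda$ one has $\rho(z)=\sqrt{4-z^2}/2\pi$. By \cite[Theorem 1]{RR}, the variables $N^2\lambda_1,N^2\lambda_2,\dots$ then converge in finite-dimensional distributions to the eigenvalues of the stochastic Bessel operator with parameters $\beta$ and $2(\alpha+1)/\beta-1$. We write these as $(\pi\xi_i/2)^2$ and call $\xi_1<\xi_2<\cdots$ the \emph{Bessel process}. At $\beta=2$ it has the correlations found in \cite{ADMN}.

Let $F=\sum_i\delta_{\lambda_i}-N\mu$, write $F(f)=\int f\,dF$, and set
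\[
d_k=\TV\big((x_1,\dots,x_k),(\xi_1,\dots,\xi_k)\big),\qquad
\Theta_N=1+\sum_{1\le j<\deg V}\E|F(t^j)| .
\]

\begin{theorem}\label{main}
Suppose that $\rho(0)>0$. There is $C=C(V,\alpha,\beta)$ such that
\begin{equation}\label{bound}
d_k\le C\,\Theta_N\,\frac kN\qquad (N\ge2,\ 1\le k\le N).
\end{equation}
One always has $\Theta_N\le C\log N$. If $\beta=2$, or if $V$ is regular, then $\Theta_N\le C$.
\end{theorem}

The proof compares two ensembles after conditioning on all but their lowest $K\approx\kappa N$ particles, as is done in the bulk in \cite{BEY,EY}. Unfolding gives the two ensembles different pair interactions, and an auxiliary Gaussian field makes these equal again. A barrier then produces a coupling in which the low particles have relative displacement $O(\Theta_N/N)$. Finally, a relative displacement $\epsilon$ of the particles with index above $2k+O(1)$ changes the law of the first $k$ by $O(k\epsilon)$.

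Constants $c,C$ never depend on $N$ or $k$, and $N$ may be assumed large. We use the following form of the FKG inequality \cite{KR}; see \cite{BKM} for its use in log-gases. A density proportional to $\prod_{i<j}(t_j-t_i)^\beta\prod_i f(t_i)$ on $t_1<\dots<t_n$ is log-supermodular. Hence multiplying it by a nonnegative, coordinatewise increasing function makes the particles stochastically larger.

\subsection{Asymptotics of characteristic polynomials}

Fix a large $R$ and put
\[
h(t)=F[0,t],\qquad U(w)=\int\log(w-t)\,dF(t)=\int_0^\infty\frac{h(t)\,dt}{w-t},\qquad \eta=\operatorname{dist}(w,[0,R]).
\]
The first lemma adapts the use of Lagrange interpolation in \cite{Bla,Ame}.

\begin{lemma}\label{rigid}
For each fixed $a$ there is an event $\cE$ of probability at least $1-N^{-a}$ on which $\lambda_N\le R$,
\[
|\re U|+\eta|U'|+\eta^2|U''|\le C\log N\quad(|w|\le2R,\ \eta\ge N^{-4}),
\qquad \sup|h|\le C\log^2N .
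\]
In particular $|x_i-i|=|h(\lambda_i)|\le C\log^2N$ on $\cE$. Also $\Theta_N\le C\log N$.
\end{lemma}

\begin{proof}
Let $\omega=e^{-N(V/2+\ell)}$ and $\|P\|=\max_{[0,R]}|P\omega|$. For polynomials of degree at most $N$ the maximum principle gives
\begin{equation}\label{BW}
|P(w)|\le\|P\|e^{Ng(w)}\qquad(w\in\mathbb C).
\end{equation}
Hence $|P\omega|\le C\|P\|$ within distance $N^{-2}$ of $[0,R]$. By Cauchy's estimate, $|P\omega|\ge\|P\|/2$ on an interval of length $cN^{-2}$, so $\|P\|^\beta\le N^C\int_0^R|P\omega|^\beta t^\alpha dt$.

Label the particles in random order, and let $p(w)=\prod(w-\lambda_i)$ and $p_j=p/(w-\lambda_j)$. Given the others, $\lambda_j$ has density at most $N^Ct^\alpha(|p_j\omega|(t)/\|p_j\|)^\beta$. By \eqref{BW} this is at most $N^Ct^\alpha e^{-cNt}$ for $t>R$. It follows that, outside probability $N^{-a}$, all particles lie in $[0,R]$ and
\[
\|p\|\le R\|p_j\|\le N^C|p'(\lambda_j)|\,\omega(\lambda_j)\qquad\text{for all }j.
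\]
This is the event $\cE$.

Let $\Pi$ be the monic polynomial with zeros at the $j/N$-quantiles of $\mu$, $0<j<N$. Their counting function differs from that of $N\mu$ by at most one. Integration by parts gives $|\log|\Pi|-Ng|\le C\log N$ for $|w|\le3R$, $\eta\ge N^{-5}$. Since $|\Pi(t)|\le|\Pi(t+iN^{-2})|$, also $\|\Pi\|\le N^C$. In the expansion
\[
\frac{\Pi(w)}{p(w)}=\sum_j\frac{\Pi(\lambda_j)}{p'(\lambda_j)}\frac1{w-\lambda_j}
\]
the coefficients sum to one, and each has modulus at most $N^C/\|p\|$. Thus $\|p\|\le N^C$, while $\|p\|\ge1$ by \eqref{BW} at infinity. Therefore $N^{-C}\eta|\Pi|\le|p|\le N^Ce^{Ng}$, which bounds $\re U$. Interior estimates for harmonic functions bound $U'$ and $U''$.

As $U$ is analytic in $|w|>R$ and vanishes at infinity, $|U|\le C\log N$ on $|w|=2R$. This bounds the Laurent coefficients $-F(t^j)/j$. Together with the tail estimate above, it bounds $\Theta_N$. Integrating $U'$ gives $|U(t+iN^{-4})|\le C\log^2N$. The function $\pi^{-1}\arg(t+iN^{-4}-\lambda)$ lies in $(0,1)$ and is within $N^{-2}$ of $1_{\lambda>t}$ when $|\lambda-t|\ge N^{-2}$. Intervals of length $N^{-2}$ have bounded $N\mu$-mass. Using $\operatorname{Im}U$ above the points $t\pm N^{-2}$, we obtain the bound on $h(t)$.
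\end{proof}

We take $a=100$ unless stated otherwise. The next lemma proves the last assertion of Theorem~\ref{main}.

\begin{lemma}
If $V$ is regular or $\beta=2$, then $\E|F(t^j)|=O(1)$ for each $j$.
\end{lemma}

\begin{proof}
Let $V$ be regular. We may confine the particles to $[0,R]$. For $\alpha=0$ we use \cite[Theorems 1.3 and 1.4]{BG}, which allow hard edges and analytic corrections to $V$ in powers of $1/N$. They state that, at fixed filling fractions near equilibrium, the correlators and the free energy have $1/N$ expansions with coefficients smooth in the fractions, and that the leading free energy has a nondegenerate maximum at equilibrium. Other configurations are exponentially unlikely. Thus the numbers of particles in the cuts have Gaussian tails of bounded width about their equilibrium values, and $\E|F(t^j)|=O(1)$. This also holds with $(1+b/N)V$ in place of $V$, for fixed real $b$.

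For general $\alpha$, let $\PP_{n,\alpha}$ be the law of $n$ particles with weight $t^\alpha e^{-\beta NV/2}$. By FKG it increases with $\alpha$. Also, the top $n$ particles of $\PP_{n+q,\alpha}$ dominate $\PP_{n,\alpha+\beta q}$: given the lowest $q$ particles $y_l$, the ratio of densities is proportional to the increasing function $\prod_{i,l}(1-y_l/t_i)_+^\beta$. Fix an integer $q\ge|\alpha|/\beta$. Up to an additive $qR^j$, the sum $\sum\lambda_i^j$ under $\PP_{N,\alpha}$ lies stochastically between the same sums under $\PP_{N-q,0}$ and $\PP_{N+q,0}$. This proves the regular case.

Now let $\beta=2$. We first construct a monic $\Pi$ of degree $N$ with $|\Pi|\le Ce^{Ng}$ on $[0,\infty)$, by Totik's method \cite{Tot}. By \eqref{curve}, the support is a finite union of intervals $J$ on each of which the density is comparable to a power, at least $-1/2$, of the distance to one endpoint. Starting there, cut $J$ into $n_J=\lfloor N\mu(J)\rfloor$ cells $I_j$ of equal mass. Then $|I_j|\asymp j^{\gamma-1}n_J^{-\gamma}$ for some $\gamma>0$. Put a zero at the $\mu$-barycenter $c_j$ of each cell. The excess of $\log|t-c_j|$ over the $\mu$-average of $\log|t-\cdot|$ on $I_j$ is at most
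\[
C\min\{1,|I_j|^2/\operatorname{dist}(t,I_j)^2\}\le C\big(j^{-2}+(1+|j-l|)^{-2}\big),
\]
where $I_l$ is the cell of $J$ nearest to $t$. These errors have a bounded sum. The unused part of $N\mu$ is at most $C\mu$, has mass $n_*=N-\sum n_J$, and has potential $n_*\log(1+t)+O(1)$. Placing $n_*$ further zeros at $0$ gives $\Pi$.

Write $|P|_2^2=\int_0^\infty|P\omega|^2t^\alpha dt$. The classical formula for the mean of two characteristic polynomials \cite{BH} can be written
\[
\E|p(w)|^2=\min_{P=w^N+\cdots}|P|_2^2\ \cdot\sup_{\deg P\le N}\frac{|P(w)|^2}{|P|_2^2}.
\]
The minimum is at most $|\Pi|_2^2\le C$. Let $|w|=2R$, and let $\varpi$ be the density of harmonic measure on the support, seen from $w$. It has at worst inverse square root singularities. Subharmonicity and Jensen's inequality give
\[
\log|P(w)|^2-2Ng(w)\le\int\varpi\log|P\omega|^2\le\log|P|_2^2+\int\varpi\log(\varpi/t^\alpha)\le\log|P|_2^2+C .
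\]
Hence $\E e^{2\re U(w)}\le C$. On $\cE$ the function $\re U$ has mean zero on this circle. So the integral of $|\re U|$ over the circle has bounded expectation on $\cE$, and so do its Fourier coefficients.
\end{proof}

We also need an estimate near the spectrum without logarithms of $N$. It comes from a loop equation, as in \cite{Joh,BMP}. Fix a small $\kappa>0$. For an integer $K\in[\kappa N/4,\kappa N]$ define $r$ by $N\mu[0,r]=K$, and set
\[
A_0=\oint_{|w|=r}\frac{|U(w)-U(-r)|}{|w-r|^{3/4}}\,|dw| .
\]

\begin{lemma}\label{local}
For every sufficiently small fixed $\kappa$, we have $A_0\le C\log^2N$ on $\cE$ and $\E[A_0;\cE]\le C\Theta_N$.
\end{lemma}

\begin{proof}
On the circle $\eta\asymp|w-r|$. The bound on $h$ gives $|U|\le C\log^2N\log(C/\eta)$ on $\cE$. This proves the first claim, and shows that the arc $\eta<N^{-1/3}$ contributes $o(1)$. Let $\eta\ge N^{-1/3}$. Since $Q(0)>0$ and $\kappa$ is small, \eqref{curve} gives $|m|+|m'|\le C$ and $|w(2m-V')|\ge c$.

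Put $\psi(t)=t/(w-t)$ and $S=\sum(w-\lambda_i)^{-1}=Nm+U'$. Integration by parts gives $\E[Xf]=-\E\sum\psi(\lambda_i)\partial_if$, where
\begin{align*}
X&=\tfrac\beta2wS^2+(\tfrac\beta2-1)wS'+\alpha S-\tfrac{\beta N}2\Big(wV'(w)S-\sum_iD(w,\lambda_i)\Big)\\
&=\tfrac{\beta N}2\big[w(2m-V')U'+F(D(w,\cdot))\big]+\tfrac\beta2wU'^2+(\tfrac\beta2-1)wS'+\alpha S .
\end{align*}
The second line uses \eqref{curve}. On $\cE$ its last three terms are $O(N)$. On $\cE$ we also have $|\partial_iX|\le CN|w-\lambda_i|^{-2}$ and, by the bound on $h$, $\sum|w-\lambda_i|^{-3}\le CN\eta^{-2}$. Taking $f=\bar X$ yields $\E|X|^2\le CN^2\eta^{-2}$, the complement of $\cE$ being negligible. Since $D$ has degree less than $\deg V$ in $t$, we get $\E[|U'|;\cE]\le C\Theta_N/\eta$. Integration along the circle gives $\E[|U(w)-U(-r)|;\cE]\le C\Theta_N\log(C/\eta)$, and the lemma follows.
\end{proof}

For $f$ analytic near $|w|\le r$ and $0\le\lambda<r$, the residue theorem gives
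\[
\int_0^rhf\,dt=\frac1{2\pi i}\oint Uf\,dw,\qquad
\int_r^\infty\frac{h(t)\,dt}{(t-\lambda)^2}=-\frac1{2\pi i}\oint\frac{U\,dw}{(w-\lambda)^2}.
\]
We may subtract $U(-r)$ in both integrals. Since $|w-\lambda|\ge c(r-\lambda+|w-r|)$,
\begin{equation}\label{cauchy}
\Big|\int_0^rhf\,dt\Big|\le CA_0\max_{|w|=r}|f|,\qquad
\Big|\int_r^\infty\frac{h(t)\,dt}{(t-\lambda)^j}\Big|\le CA_0(r-\lambda)^{3/4-j}\quad(j=2,3).
\end{equation}

\subsection{Reduction to a common interaction}

Changing variables and linearizing the resulting smooth interaction by a Gaussian integral is an idea of Shcherbina \cite{Shc}. We need the Gaussian field to be real, and choose the variable accordingly. The tool is the Grunsky inequality, which has also been used for Coulomb gases on curves \cite{Joh2}.

Put $M=\log^3K$ and
\[
u=\Big(\frac{N\mu[0,\lambda]}K\Big)^2=\frac{x^2}{K^2},\qquad q=\frac u{100},\qquad \tau=\frac{(1+10^{-4})\,u}{1+q^2}.
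\]
By \eqref{curve}, $\mu[0,\lambda]^2$ is analytic at $0$ with positive derivative. So for small $\kappa$ the inverse function $\lambda(q)$ is univalent in $|q|<1$, and $|u|\le3$ for $|\lambda|\le2r$. Note that $\tau$ is a function of $x/K$ which does not involve $V$, and that $\tau=1$ at $\lambda=r$. We regard functions and measures in whichever coordinate is convenient. From now on $\nu$ denotes $N\mu|_{[0,r]}$. Then
\[
d\nu=K\varrho(\tau)\tau^{-1/2}d\tau\quad\text{on }[0,1],
\]
with a fixed function $\varrho$ that is positive and analytic on $[0,2]$. Let $W_0(\tau)=\int\log|\tau-\tau'|\,d\nu(\tau')$. Its derivative is $K\varrho(\tau)\tau^{-1/2}\log\frac{1+\sqrt\tau}{1-\sqrt\tau}$ plus $K$ times a fixed analytic function. Hence
\begin{equation}\label{W0}
|W_0^{(j)}(\tau)|\le CK(1-\tau)^{-j}\qquad(0\le\tau<1,\ j=1,2,3).
\end{equation}
Finally, let $B$ be the box $\{|x_i-i|\le M\text{ for }i\le K\}$. In the variables $\tau_i$ it is a product of intervals $B_i$ of length at most $CM/K$.

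\begin{lemma}\label{reduce}
On an enlarged probability space there are a random element $\mathcal G$, a set of admissible values of $\mathcal G$ of probability $1-O(N^{-2})$, and a function $A(\mathcal G)\in[1,M]$ on this set with $\E[A;\ \mathcal G\text{ admissible}]\le C\Theta_N$, such that the following holds. Given an admissible value, $\tau_{K+1}$ is determined, $B$ has probability at least $1-N^{-2}$, and the first $K$ particles have density proportional to
\begin{equation}\label{pure}
\prod_{i<j\le K}(\tau_j-\tau_i)^\beta\prod_{i\le K}\tau_i^\alpha e^{-\beta W(\tau_i)},\qquad0<\tau_1<\dots<\tau_K<\tau_{K+1}.
\end{equation}
Here $W$ is analytic on $[0,\tau_{K+1})$, and $Y=W-W_0$ satisfies
\begin{equation}\label{Y}
|Y'(\tau)|\le A(1-\tau)^{-5/4}\ \text{ on }[0,1-K^{-1/3}],\qquad |Y''|\le A\ \text{ on }[0,\tfrac12].
\end{equation}
\end{lemma}

\begin{proof}
Write $\log\frac{\lambda(q)-\lambda(q')}{q-q'}=\sum_{j,l\ge0}c_{jl}q^jq'^l$. The Grunsky inequality \cite{Dur} for univalent functions states that $|\sum_{j,l\ge1}c_{jl}a_ja_l|\le\sum|a_j|^2/j$. Also $(\tau-\tau')/(q-q')$ is a constant multiple of $(1-qq')/((1+q^2)(1+q'^2))$. Hence $L=\log\frac{\lambda-\lambda'}{\tau-\tau'}$ equals, up to functions of one variable,
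\[
\Gamma(q,q')=\sum_{j,l\ge1}\Big(c_{jl}+\frac{\delta_{jl}}j\Big)q^jq'^l ,
\]
whose real coefficient matrix lies between $0$ and $2I$. There is therefore a real centered Gaussian series $G_0$ with covariance $\Gamma/\beta$. Its maximum modulus $\|G_0\|$ on $|q|\le1/2$ has uniformly Gaussian tails. Take $G_0$ independent of the particles.

Let $F_{\rm in}=\sum_{i\le K}\delta_{\lambda_i}-\nu$ and $F_{\rm out}=F-F_{\rm in}$; both have mass zero. On the event $|x_{K+1}-K-1|\le M$ put $G=G_0+\int\Gamma(\cdot,t)\,dF_{\rm in}(t)$, and put $G=G_0$ otherwise. Let $\mathcal G=(\lambda_{K+1},\dots,\lambda_N,G)$, and work on that event. By the Cameron--Martin formula, the density of $G$ given the particles, relative to the law of $G_0$, is
\[
\exp\Big(\beta F_{\rm in}(G)-\frac\beta2\iint L\,dF_{\rm in}\,dF_{\rm in}\Big).
\]
On the other hand, the ratio of the two Vandermonde factors of the first $K$ particles, in $\lambda$ and in $\tau$, is a constant times
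\[
\exp\Big(\frac\beta2\iint L\,dF_{\rm in}\,dF_{\rm in}+\beta\sum_{i\le K}\int L(\lambda_i,\cdot)\,d\nu-\frac\beta2\sum_{i\le K}L(\lambda_i,\lambda_i)\Big).
\]
The quadratic terms cancel, and Bayes' formula gives \eqref{pure}. Since $V/2=g-\ell$ near the origin,
\[
Y=-\int\log|t-\lambda|\,dF_{\rm out}(t)-G+\frac12L(\lambda,\lambda)-\frac1\beta\log\Big[\Big(\frac\lambda\tau\Big)^\alpha\frac{d\lambda}{d\tau}\Big]+\text{const}.
\]
The third and fourth terms have bounded derivatives.

Let $A\ge1$ be the least constant in \eqref{Y}. On $\cE$, the distribution functions of $F_{\rm in}$ and $F_{\rm out}$ are $O(M)$. They agree with $h1_{[0,r]}$ and $h1_{(r,\infty)}$ outside a neighborhood of $r$ of length $CM/K$. That neighborhood contributes $O(M^2K^{-1/3})$ to the derivatives in \eqref{Y}. Integration by parts and \eqref{cauchy} now give $A\le C(1+A_0+\|G_0\|)$ on $\cE$. Call $\mathcal G$ admissible if $|x_{K+1}-K-1|\le M$, $A\le M$ and $\PP(B^c\mid\mathcal G)\le N^{-2}$. The remaining claims follow from Lemmas~\ref{rigid} and \ref{local} and Markov's inequality.
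\end{proof}

\subsection{Ordered couplings}

Consider a second ensemble, marked by tildes, with the same $\alpha$ and $\beta$, with $\tilde\rho(0)>0$, and of size $\tilde N\in\{N,2N\}$. Use $K=\lfloor\kappa N\rfloor$ for both. They then share $W_0$, $B$ and the measure $\nu$ in the variable $\tau$. With $\delta_0=K^{-1/20}$ define the barrier
\[
\phi(\tau)=\frac\tau{\varrho(\tau)}\int_{\delta_0}^1\frac{\delta^{-3/4}\,d\delta}{\sqrt{1+\delta-\tau}},\qquad0\le\tau\le1+\delta_0/2 .
\]
It satisfies
\begin{equation}\label{phi}
\phi(\tau)\asymp\tau\,(|1-\tau|+\delta_0)^{-1/4},\qquad\|\phi\|_{C^3}\le CK^{1/5}.
\end{equation}
The principal value of $\int_0^a\sqrt{t/(a-t)}\,(\sigma-t)^{-1}dt$ equals $-\pi$ for all $\sigma\in(0,a)$. Consequently, for $0<\sigma\le1-\delta_0$,
\begin{align}
J(\sigma):=\frac d{d\sigma}\,{\rm p.v.}\!\int\frac{\phi(t)\,d\nu(t)}{\sigma-t}
&=K\int_{\delta_0}^1\delta^{-3/4}\int_1^{1+\delta}\sqrt{\frac t{1+\delta-t}}\,\frac{dt\,d\delta}{(t-\sigma)^2}\notag\\
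&\ge K\int_{\delta_0}^1\frac{\delta^{-1/4}\,d\delta}{(1-\sigma+\delta)^2}\ \ge\ cK(1-\sigma)^{-5/4}.\label{J}
\end{align}

\begin{lemma}\label{couple}
Fix admissible values for both ensembles and let $\epsilon=C_1(A+\tilde A)/K$, with $C_1$ a large constant. The two laws \eqref{pure}, each conditioned on $B$, have a coupling in which $|\tau_i-\tilde\tau_i|\le\epsilon\,\phi(\tilde\tau_i)$ for all $i\le K$.
\end{lemma}

\begin{proof}
Let $T_\pm={\rm id}\pm\epsilon\phi$. These maps are increasing, because $\epsilon\le CM/K$. Both laws have positive continuous densities on bounded convex open sets, one of which contains the other. Start a Gibbs sampler for each at a common point. Update the coordinates in turn by the conditional quantile functions, using the same uniform variables. Each chain converges to its invariant law, since a full sweep has a transition density and is irreducible and aperiodic. It suffices to show that the inequalities $T_-\tilde\tau_j\le\tau_j\le T_+\tilde\tau_j$ survive an update of coordinate $i$; any limit of the joint laws is then the required coupling.

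If $B_i$ meets $(1-\delta_0,\infty)$, then $\epsilon\phi\ge c\delta_0^{-1/4}/K>|B_i|$ on $B_i$, and there is nothing to prove. Otherwise $i<K$. We must show that the new $T_+^{-1}\tau_i$ is stochastically smaller than the new $\tilde\tau_i$. The two conditional laws live on intervals whose endpoints are ordered in this way. So it is enough that the logarithmic derivative of the ratio of their densities be nonpositive at each common interior point $\sigma$. Write $T=T_+$. For $j\ne i$ the points $\tau_j\le T\tilde\tau_j$ lie on the same side of $T\sigma$, so $(T\sigma-\tau_j)^{-1}\le(T\sigma-T\tilde\tau_j)^{-1}$. The logarithmic derivative is therefore at most $\beta\Delta$, where
\[
\Delta=\frac d{d\sigma}\Big[\sum_{j\ne i}\log\frac{T\sigma-T\tilde\tau_j}{\sigma-\tilde\tau_j}-W(T\sigma)+\tilde W(\sigma)+\frac1\beta\log\Big(\Big(\frac{T\sigma}\sigma\Big)^\alpha T'(\sigma)\Big)\Big].
\]
The last term contributes $o(1)$. Expand the sum and $W_0(T\sigma)$ to first order in $\epsilon$. By \eqref{W0} and \eqref{phi} the error is $O(K\epsilon^2K^{2/5}\delta_0^{-3})=o(1)$. Since $\tilde\tau\in B$, replacing the sum by an integral against $\nu$ costs $O(\epsilon MK^{1/5})=o(1)$. The first order term is
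\[
\epsilon\frac d{d\sigma}\Big[\int\frac{\phi(\sigma)-\phi(t)}{\sigma-t}\,d\nu(t)-\phi(\sigma)W_0'(\sigma)\Big]=-\epsilon J(\sigma).
\]
By \eqref{Y}, for large $N$,
\[
|\Delta+\epsilon J(\sigma)|\le3(A+\tilde A)(1-\sigma)^{-5/4}.
\]
Now \eqref{J} gives $\Delta<0$ if $C_1$ is large. For $T_-$ the sign of $\epsilon$ and the comparisons are reversed, and the same argument applies.
\end{proof}

\subsection{From displacements to total variation}

In logarithmic variables a dilation becomes a translation, and the pair potential is the convex function $\Phi(s)=-\beta\log(1-e^{-s})$. For $s>0$,
\begin{equation}\label{Phi}
\beta e^{-s}\le|\Phi'(s)|\le\Phi''(s)\le\min\{\beta s^{-2},\,(1+s^{-1})|\Phi'(s)|\}.
\end{equation}
Let $n=2k+n_0$, where $n_0$ is a fixed integer with $\beta n_0^2\ge24$. For $0\le t\le1$ consider the law proportional to $e^{-H}$ on $s_1<\dots<s_n<y_1$, where
\[
H=\sum_{i<j}\Phi(s_j-s_i)-\sum_i\big(\alpha+1+\beta(i-1)\big)s_i+\sum_i\cW(s_i),\qquad
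\cW(s)=\Omega(s)+\sum_l\Phi(y_l-s).
\]
The finitely many points $y_1<y_2<\cdots$ and the function $\Omega$ are affine in $t$. We assume $\Omega$ smooth on $\mathbb R$ and bounded together with each derivative. A dot denotes $\partial_t$, and $\Lambda=\beta\sum_le^{-y_l}$.

\begin{lemma}\label{tv}
Let $\epsilon>0$. Suppose that for all $t$, all $l$ and all $s\le y_1$,
\[
|\dot y_l|\le\epsilon,\qquad|\Omega'(s)|,\,|\Omega''(s)|\le\tfrac12\Lambda e^s,\qquad|\dot\Omega'(s)|\le\epsilon\Lambda e^s .
\]
Then the laws of $(s_1,\dots,s_k)$ at $t=0$ and $t=1$ are within $C(\alpha,\beta)\,k\epsilon$ in total variation.
\end{lemma}

\begin{proof}
We first regularize. For small $\theta>0$ replace $\Phi$ on $(-\infty,\theta]$ by its quadratic Taylor polynomial at $\theta$, call the result $\Phi_\theta$, add $\theta|s|^2$ to $H$, and work on $\mathbb R^n$. The Hessian $H''$ is then bounded and Lipschitz, with nonpositive off-diagonal entries. With $\mathbf 1=(1,\dots,1)$,
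\begin{equation}\label{row}
(H''\mathbf1)_i\ge2\theta+\frac12\sum_l\Phi_\theta''(y_l-s_i),\qquad|\partial_i\dot H|\le4\epsilon\,(H''\mathbf1)_i .
\end{equation}
For $s_i\le y_1$ this follows from the hypotheses and \eqref{Phi}. For $s_i>y_1$ it holds because $\Phi''(\theta)$ is large. In particular $H$ is uniformly convex.

We use the representation of Helffer and Sj\"ostrand \cite{HS}. Let $X_u$ be the diffusion with generator $\mathcal L=\sum\partial_i^2-\nabla H\cdot\nabla$. Its Jacobian matrix $\mathsf J_u$ with respect to the starting point solves $\partial_u\mathsf J=-H''(X_u)\mathsf J$, so it has nonnegative entries and decays exponentially. The vector field
\[
v(s)=\E_s\int_0^\infty\mathsf J_u^{\mathsf T}\,\nabla\dot H(X_u)\,du
\]
is the gradient of the solution of $-\mathcal Lf=\dot H-\E\dot H$. With $\nabla^*v=v\cdot\nabla H-\operatorname{div}v$, we thus have
\[
\nabla^*v=\dot H-\E\dot H,\qquad-\mathcal Lv+H''v=\nabla\dot H .
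\]
Since $\int_0^\infty\mathsf J_u^{\mathsf T}H''\mathbf1\,du=\mathbf1$, \eqref{row} implies $|v_i|\le4\epsilon$. As $v$ and $\mathcal Lv$ are bounded, $\nabla v$ is square integrable.

Let $\chi_i$ be bounded Lipschitz functions and $\chi v=(\chi_iv_i)_i$. Two integrations by parts give the first line below. Testing the equation for $v_i$ against $\chi_i^2v_i$ gives the second:
\begin{align*}
\E(\nabla^*(\chi v))^2&\le\E\big[|\nabla(\chi v)|^2+\chi v\cdot H''\chi v\big]\\
&=\E\Big[\sum_i\chi_i^2v_i\,\partial_i\dot H+\sum_iv_i^2|\nabla\chi_i|^2+\sum_{i<j}|H''_{ij}|(\chi_i-\chi_j)^2v_iv_j\Big]\le16\epsilon^2\mathcal C,
\end{align*}
where
\[
\mathcal C=\E\Big[\sum_i\chi_i^2(H''\mathbf1)_i+\sum_i|\nabla\chi_i|^2+\sum_{i<j}|H''_{ij}|(\chi_i-\chi_j)^2\Big].
\]
For $\Psi\in C_c^\infty(\mathbb R^k)$ with $|\Psi|\le1$ we have $\partial_t\E\Psi=-\E[v\cdot\nabla\Psi]$. Splitting $v=\chi v+(1-\chi)v$ yields
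\begin{equation}\label{response}
|\partial_t\E\Psi|\le4\epsilon\,\mathcal C^{1/2}+4\epsilon\,\E\sum_{i\le k}|1-\chi_i||\partial_i\Psi| .
\end{equation}

Put $b=y_1-s_k$ and $\bar b=\max(b,b_0)$ with $b_0>0$, and choose
\[
\chi_i=\min\{1,(y_1-s_i)_+/\bar b\}.
\]
Then $|\nabla\chi_i|\le2/\bar b$ and $|\chi_i-\chi_j|\le|s_i-s_j|/\bar b$. Integrate \eqref{response} in $t$ and let $\theta\downarrow0$. The functions $\Phi_\theta\ge0$ increase to $\Phi$, extended by $+\infty$, and $s^2\Phi_\theta''(s)\le\beta+2\Phi_\theta(s)1_{s<0}$. So the integrand of $\mathcal C$ is at most a $\theta$-independent constant times $1+\sum_{i<j}\Phi_\theta(s_j-s_i)$. As $(1+x)e^{-x}$ decreases on $[0,\infty)$, dominated convergence applies. Thus the integrated inequality holds for the original laws. Its last term tends to zero with $b_0$, since $\chi_1=\dots=\chi_k=1$ when $b\ge b_0$. It remains to prove $\mathcal C\le Cn^2$ for these laws, uniformly in $b_0$.

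By \eqref{Phi}, the last two sums in $\mathcal C$ are at most $Cn^2b^{-2}$. Also $\cW'\ge\frac12\sum_l|\Phi'|>0$ and $\cW''\le\frac32\sum_l\Phi''$, whence
\[
\chi_i^2(H''\mathbf1)_i=\chi_i^2\cW''(s_i)\le3(1+\bar b^{-1})\cW'(s_i).
\]
Integration by parts in the direction $\mathbf1$ has no boundary term, and gives
\[
\E\Big[(1+\bar b^{-1})\sum_i\cW'(s_i)\Big]\le\Big((\alpha+1)n+\beta\binom n2\Big)\E(1+b^{-1})+\E b^{-2}.
\]
Hence $\mathcal C\le Cn^2(1+\E b^{-2})$.

Since $\cW$ increases, FKG shows that deleting it can only increase $\E b^{-2}$. After this deletion the unordered variables $e^{s_i-y_1}$ have density proportional to $\prod_{i<j}|t_i-t_j|^\beta\prod t_i^\alpha$ on $(0,1)^n$. The normalizing integral is at least $e^{-Cn^2}$ by Jensen's inequality. If $b<x\le1$, then $n-k+1$ of these variables lie within $x$ of one another, and the Vandermonde factor is at most $x^{\beta n^2/8}$. Thus $\PP(b<x)\le(Cx)^{\beta n^2/8}\le(Cx)^3$ for $Cx\le1$, and $\E b^{-2}\le C$.
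\end{proof}

\subsection{Universal correlations}

\begin{proof}[End of the proof of Theorem~\ref{main}]
We show for the two ensembles of section 2.3 that
\begin{equation}\label{compare}
\TV\big((x_i)_{i\le k},(\tilde x_i)_{i\le k}\big)\le C(\Theta_N+\tilde\Theta_{\tilde N})\,k/N .
\end{equation}
We may assume $n\le c_0K$ for a small constant $c_0$, since otherwise the bound is trivial. Fix admissible values and a pair of configurations from Lemma~\ref{couple}. In each configuration, resample the first $n$ particles from \eqref{pure} given the others, without the restriction to $B$.

In the variables $s_i=\log\tau_i$ these two conditional laws have the form of Lemma~\ref{tv}. The points $y_l$ are the $\log\tau_j$ with $n<j\le K/2$, and
\[
\Omega(s)=\beta W(e^s)-\beta\sum_{K/2<j\le K}\log(\tau_j-e^s)\qquad(e^s\le1/8),
\]
extended to $\mathbb R$ with a smooth cutoff. Interpolate linearly between the two sets of data. Then $e^{y_1}<1/8$. By Lemma~\ref{couple} and \eqref{phi}, $|\dot y_l|\le C\epsilon$ and $\sum_j\phi(\tilde\tau_j)\le CK$. Together with \eqref{W0} and \eqref{Y} this gives, for $s\le y_1$,
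\[
|\Omega'|+|\Omega''|\le CKe^s,\qquad|\dot\Omega'|\le C\epsilon Ke^s,\qquad
\Lambda\ge c\sum_{n<j\le K/2}\frac{K^2}{(j+M)^2}\ge\frac{cK}{c_0}.
\]
For small $c_0$, Lemma~\ref{tv} applies with $C\epsilon$ in place of $\epsilon$. So the resampled laws of the first $k$ particles are within $Ck(A+\tilde A)/K$.

Average over the coupling. Conditioning on $B$ changed each law \eqref{pure} by at most $N^{-2}$, and resampling preserves \eqref{pure}. Hence the two laws of $(\tau_i)_{i\le k}$, given the admissible values, are within $Ck(A+\tilde A)/K+2N^{-2}$. Now average over independent $\mathcal G,\tilde{\mathcal G}$ and use Lemma~\ref{reduce}. Since $x_i$ is the same function of $\tau_i$ in both ensembles, \eqref{compare} follows.

For $V(\lambda)=\lambda$ we have $\Theta_N=1$. Apply \eqref{compare} to the Gaussian ensembles of sizes $2^jN$ and $2^{j+1}N$, and sum over $j\ge0$. Their laws converge in total variation to a limit within $Ck/N$ of the first one. By \cite{RR} this limit is the law of $(\xi_i)_{i\le k}$. One more application of \eqref{compare}, between $V$ and the Gaussian ensemble of size $N$, proves \eqref{bound}.
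\end{proof}

Applying the theorem and Lemma~\ref{rigid} to the Gaussian ensemble of size $\lfloor\exp j^{1/3}\rfloor$ gives
\begin{equation}\label{xirigid}
\PP(|\xi_j-j|>j/100)\le C\exp(-j^{1/4}).
\end{equation}
This lets us recover the correlation functions, which are the objects studied in \cite{ADMN}. Fix $s$ and $x_*$, and let $\mathcal N$ count the points in $[0,x_*]$. For $k=\lceil\log^5N\rceil$ we have $\E[\mathcal N^s;\mathcal N\ge k]=O(N^{-2})$ for both processes, by \eqref{xirigid} and by Lemma~\ref{rigid} with $a=s+2$. If $|f|\le1$ is supported in $[0,x_*]^s$, the expected sums of $f$ over distinct $s$-tuples therefore differ by at most $2k^sd_k+O(N^{-2})$. Thus, whenever $\rho(0)>0$, the $s$-point function of the $x_i$ converges to that of the Bessel process in $L^1([0,x_*]^s)$, with error $O(N^{-1}\log^{5s+6}N)$.

\section{The range of universality}

Our lower bounds use a statistic whose fluctuations stay bounded as $k$ grows. For $K=\lfloor k/2\rfloor$ put
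\[
Z(x)=\sum_{i\le k}(1-x_i^2/K^2)_+ .
\]
By \eqref{xirigid}, with probability tending to one as $k\to\infty$, at least $K/8$ of $\xi_1,\dots,\xi_k$ lie in $[K/4,K/2]$.

\begin{lemma}\label{lower}
There are $k_0$ and $c>0$, depending on $\alpha$ and $\beta$, with the following property. Let $k\ge k_0$ and $0<\delta\le1$. If a random variable $Z'$ is such that $Z'-Z(\xi)$ has a fixed sign, and has modulus at least $\delta$ with probability at least $1/2$, then $\TV(Z',Z(\xi))\ge c\delta$.
\end{lemma}

\begin{proof}
Take the Gaussian ensemble of size $\lceil K/\kappa\rceil$, with $\kappa$ so small that Theorem~\ref{main} gives $d_k\le1/10$. On $\cE$ we have $Z(x)-2K/3=\int_0^rh\,u'\,dt$, which is $O(A_0)$ by \eqref{cauchy}. By Lemma~\ref{local} there is $C_2$ such that $|Z(\xi)-2K/3|\le C_2$ with probability at least $3/4$. Suppose $Z'\ge Z(\xi)$; the other case is symmetric. The integral of $\PP(Z(\xi)\le y)-\PP(Z'\le y)$ over $|y-2K/3|\le C_2+1$ is the expected length of the part of $[Z(\xi),Z')$ in this interval. It is therefore at least $\delta/4$.
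\end{proof}

\subsection{Linear scaling}

Let $\hat x_i=2N\rho(0)z_i$ be the microscopic variables of \cite{ADMN}. Let $\hat d_k$ be defined like $d_k$, with $\hat x_i$ in place of $x_i$.

\begin{theorem}\label{linear}
If $\rho(0)>0$, then $\hat d_k\le C(\Theta_Nk/N+k^3/N^2)$ for $1\le k\le N$. If also $\rho''(0)\ne0$, then $\hat d_{k(N)}\to0$ if and only if $k(N)=o(N^{2/3})$.
\end{theorem}

\begin{proof}
Distances increase with $k$. For the upper bound it is therefore enough, by Theorem~\ref{main}, to show that $(x_i)_{i\le k}$ and $(\hat x_i)_{i\le k}$ are within $Ck^3/N^2$ when $N^{1/3}\le k\le N^{2/3}$.

Put $\zeta=(k/N)^2$ and $s_i=\log\lambda_i$. On $\cE$ we have $\lambda_k\le C_3\zeta$. Let $\varphi(s)$ be $2\log(x/\hat x)$, regarded as a function of $s$, times a smooth cutoff equal to one for $e^s\le C_3\zeta$ and zero for $e^s\ge2C_3\zeta$. Since $x/\hat x$ is analytic in $\lambda$ and equals one at $0$, we have $\|\varphi\|_{C^2}\le C\zeta$. On $\cE$, the substitution $s_i\mapsto s_i+\varphi(s_i)$ turns $\hat x_i$ into $x_i$ for $i\le k$. For smooth $|\Psi|\le1$,
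\[
\big|\partial_t\E\,\Psi\big((s_i+t\varphi(s_i))_i\big)\big|\le\E|\nabla^*v|,\qquad v_i=\frac{\varphi(s_i)}{1+t\varphi'(s_i)},
\]
where $\nabla^*$ now refers to \eqref{model} in the variables $s_i$. The field $v$ is tangent to the walls $s_i=s_j$, so integration by parts gives
\[
\E(\nabla^*v)^2=\E\Big[\sum_i(\partial_iv_i)^2+\sum_{i<j}\Phi''(s_j-s_i)(v_i-v_j)^2+\frac{\beta N}2\sum_iv_i^2\,\partial_i^2V(e^{s_i})\Big].
\]
On $\cE$ only $O(k)$ of the $v_i$ are nonzero. Each pair contributes at most $C\zeta^2$ by \eqref{Phi}. If $j/k$ is large and $v_i\neq0$, it contributes at most $C\zeta^2\lambda_i/\lambda_j\le C\zeta^2k^2/j^2$. The last term is $O(Nk\zeta^3)$. The total is $O(k^2\zeta^2)$, and the complement of $\cE$ is negligible. Integration over $0\le t\le1$ gives the bound $Ck\zeta=Ck^3/N^2$.

Since $\Theta_N\le C\log N$, convergence for $k=o(N^{2/3})$ follows. For the converse it suffices to take $k=\lfloor\gamma N^{2/3}\rfloor$ with $\gamma>0$ fixed. For $x\le2k$,
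\[
\hat x-x=-\frac{\rho''(0)}{24\rho(0)^3}\,\frac{x^3}{N^2}\,(1+o(1)).
\]
Extend the map $x\mapsto\hat x$ by the identity beyond $2k$, and apply it to $\xi$ to obtain $\hat\xi$. By Theorem~\ref{main} and Lemma~\ref{rigid}, $(\hat\xi_i)_{i\le k}$ is within $o(1)$ of $(\hat x_i)_{i\le k}$. The displacement has a fixed sign and is bounded away from zero on $[K/4,K/2]$. Lemma~\ref{lower} applies to $Z'=Z(\hat\xi)$ with a constant $\delta$, so $\hat d_k$ stays bounded away from zero.
\end{proof}

\subsection{Optimality of the rate}

\begin{theorem}\label{sharp}
Let $V(\lambda)=\lambda$ and write $d_k=d_k(N,\alpha)$. For every $\beta>0$ there are $k_0$ and $c>0$ such that, for large $N$,
\[
d_{k+1}(N,0)+d_k(N-1,\beta)\ge c\,k/N\qquad(k_0\le k<N).
\]
\end{theorem}

\begin{proof}
We may assume $k\le N/4$. Multiply the particles of each ensemble by its size, so that the weight becomes $y^\alpha e^{-\beta y/2}$. The squared unfolded eigenvalue is then
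\[
q_N(y)=\Big(\frac1\pi\int_0^{\sqrt y}(4N-t^2)_+^{1/2}dt\Big)^2=N^2q_1(y/N),
\qquad\text{and}\quad q_{N-1}\le(1-N^{-1})\,q_N .
\]
If $(y_i)$ has parameters $(N,0)$, its density shows that $(y_{i+1}-y_1)_i$ has parameters $(N-1,\beta)$. Let $\xi$ be the Bessel process with $\alpha=0$. Passing to the limit, $\xi_i'=(\xi_{i+1}^2-\xi_1^2)^{1/2}$ is the Bessel process with $\alpha=\beta$. Define $\xi_i''\ge0$ by
\[
(\xi_i'')^2=q_{N-1}\big(q_N^{-1}(\xi_{i+1}^2)-q_N^{-1}(\xi_1^2)\big)\qquad\text{if }\xi_1\le N^{1/4}\text{ and }\xi_{i+1}\le N/2,
\]
and by $\xi_i''=\xi_i'$ otherwise. On $\cE$, the same rule turns the first $k+1$ unfolded eigenvalues for $(N,0)$ into the first $k$ for $(N-1,\beta)$. Hence
\[
\TV\big((\xi_i'')_{i\le k},(\xi_i')_{i\le k}\big)\le d_{k+1}(N,0)+d_k(N-1,\beta)+N^{-100}.
\]

On the interval where $q_1\le1/4$, the function $q_1'$ is smooth and positive. There $q_1(a-b)\le(1+Cb)(q_1(a)-q_1(b))$ for $a\ge b$. In the first case of the definition this applies with $b=O(N^{-3/2})$, and gives $(\xi_i'')^2\le(1-\frac1{2N})(\xi_i')^2$. Thus $Z(\xi'')\ge Z(\xi')$ always. The points $\xi_i'\in[K/4,K/2]$ make the difference at least $ck/N$ with probability at least $1/2$. Lemma~\ref{lower} completes the proof.
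\end{proof}

\section{Conclusion and outlook}

For confining polynomial potentials with $\rho(0)>0$, universality in chiral ensembles extends far past the microscopic scale. If $\beta=2$ or $V$ is regular, the lowest $k$ unfolded eigenvalues can be coupled with the Bessel process so that all of them agree exactly, outside an event of probability $O(k/N)$. Theorem~\ref{sharp} shows that neither this order nor the range $k=o(N)$ can be improved in general. That statement refers to unfolding with the limiting density. A scale corrected at order $1/N$ can converge faster, as it does for the smallest eigenvalue in \cite{FT}.

Theorem~\ref{main} also bears on the unitary ensembles of \cite{ADMN}, with weight $|z|^{2\alpha}e^{-NV(z^2)}$ on the line and $\alpha>-1/2$. For even $N$ their squared eigenvalues form the union of two independent chiral ensembles with $\beta=2$, size $N/2$, potential $2V$ and exponents $\alpha\pm\frac12$ \cite{BF}. If the density at the origin is positive, the $k$ smallest unfolded moduli are therefore universal with error $O(k/N)$. This argument does not determine their signs.

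For nonregular potentials with $\beta\ne2$ we have not removed the logarithm. We expect it to be unnecessary, and by \eqref{bound} it would suffice to bound the fluctuations of finitely many traces. Finally, our results concern matrix models only. Whether the Dirac operator of a gauge theory follows the Bessel process, and for how many eigenvalues, is a separate question.

\end{document}
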